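# The Collision Cone Has No Per-Obstacle Relaxation That Stays Invariant Among Three Moving Obstacles

Claude

*Autonomous unpublished manuscript*

**Abstract.** Recent control barrier functions enlarge the safe set of the collision cone, are proved valid for one obstacle, and are then applied to many with one constraint for each. We ask which enlargements remain controlled invariant when used in this way. We consider a kinematic bicycle with bounded inputs and bounded forward speed, among constant-velocity disks that may overlap one another. If the obstacles can move at all, the answer is none: a closed collision-free set that contains the cone's safe set and stays invariant for three obstacles is equal to it. No formula or smoothness is assumed. When the rear axle lies inside the safety disk, two obstacles force the same conclusion if and only if obstacles can be as fast as the robot. For a smaller speed bound, the exceptions involve only obstacles moving at exactly that bound. Among static obstacles, the largest such set is the straight-line braking set.

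## I. Introduction

A safety filter for a crowded scene is usually built from a single-obstacle design. One chooses a control barrier function (CBF) [1] for the robot and one obstacle, and adds a copy of its constraint for every obstacle in view. The single-obstacle guarantee carries over only if one trajectory can respect all the copies at once.

The collision cone [2], [3] has this property. It accepts a state when the robot would miss the obstacle by coasting, and coasting then serves all obstacles together. It also rejects many states from which escape is easy. The dynamic parabolic CBF (DPCBF) [4] and the shifted collision-cone CBF (SC3BF) of Kashiri and Yazıcıoğlu [5] accept some of these states. SC3BF does so by adding an *allowance* to the cone condition, and [5] proves that a positive allowance is always available for one obstacle. Both papers simulate up to 100 obstacles, while their guarantees concern one.

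This raises the question of how much allowance can be kept when there are several obstacles. One might expect a smaller gain, or a better-shaped allowance, to suffice. We show that no choice does. Our contributions are the following.

1. For every positive bound on the obstacle speed, no strict enlargement of the cone's safe set stays controlled invariant for three obstacles. The result persists, with a proportional error, for sets that contain the cone only with a small margin.
2. We settle the case of two obstacles when the rear axle lies inside the safety disk. The least number of obstacles that forces the cone is two if obstacles can be as fast as the robot, and three if their speed bound is positive but smaller.
3. For static obstacles, the largest enlargement that stays invariant for two obstacles is the straight-line braking set. Also, a reflection-symmetric safe set that stays invariant for two obstacles can never depend on steering, whether or not it contains the cone.

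## II. Background

### A. Bicycle Dynamics and Obstacle Model

We use the small-slip bicycle of [3]–[5], written at the rear axle $q$. Let $e=(\cos\theta,\sin\theta)$, let $\perp$ denote rotation by $\pi/2$, and let $\ell>0$ be the distance from the rear axle to the center of mass $p=q+\ell e$. The state is $x=(q,\theta,v)$, and

$$\dot q=\mathbf v:=ve,\qquad \dot\theta=v\beta/\ell,\qquad \dot v=a .$$

Hence $\dot p=\mathbf v+v\beta e^\perp$, as in [5]. A *trajectory* is a solution on $[0,\infty)$ with measurable inputs $|a|\le a_{\max}$ and $|\beta|\le\beta_{\max}$, along which $v\in[0,v_{\max}]$. These three bounds are positive. The robot *coasts* when $a=\beta=0$. We fix a constant $L$ that bounds $|\dot x|$ and $|\dot p|$.

An obstacle $o=(p_o,\mathbf v_o)$ is a disk with constant velocity, $|\mathbf v_o|\le V$. Its state at time $t$ is $o(t)$. Obstacles move independently and may overlap one another. For a *pair* $(x,o)$, put $\Delta p=p_o-p$, $\Delta v=\mathbf v-\mathbf v_o$ and $\rho=|\Delta p|$. A collision is $\rho<r$, where $r$ is the combined safety radius.

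### B. The Collision Cone and Its Shift

After coasting for time $T$, the robot's position relative to the obstacle is

$$D_T(x,o):=T\Delta v-\Delta p .$$

Define

$$\mathcal K_R:=\{(x,o):|D_T|\ge R\text{ for all }T\ge0\},\qquad \mathcal K:=\mathcal K_r .$$

The set $\mathcal K$ is the safe set of the collision-cone CBF [3]. We call a pair outside $\mathcal K$ a *threat*.

Let $d=\sqrt{\rho^2-r^2}$, and let $\Delta v_\parallel$ and $\Delta v_\perp$ be the components of $\Delta v$ along and across $\Delta p$. SC3BF accepts the pairs with $\rho\ge r$ and

$$h:=-r\,\Delta v_\parallel+d\,|\Delta v_\perp|+r\,c(d,v)\ \ge 0. \tag{1}$$

The allowance in [5] is $c=\kappa d^{\,j}v^2$ with $j\ge1$. The choice $c=0$ gives $\mathcal K$.

### C. Related Work: Composition of Barriers

Obstacles that can be avoided separately need not be avoidable together. This is familiar from the study of inevitable collision states [6], and Breeden and Panagou [7] treat it for CBFs under input bounds. Squires et al. [8] show that barriers built from one shared evading maneuver are compatible. The positive statements below about coasting and braking are instances of their idea, and braking barriers appear in [9]. Composition of several DPCBFs is left open in [4, Remark 1].

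The closest negative result we know is due to Wu et al. [10, Prop. 7 and the remark after it]. They show that pairwise braking barriers for three double integrators accept states with an unavoidable collision, and that scaling down the assumed braking fails in large enough teams. That result concerns one family of barriers, and its team size grows as the scale factor shrinks. Our results cover every set that contains the cone, with at most three obstacles however small the enlargement is.

## III. Composable Safe Sets

### A. Definition

**Definition (Composability).** A *safe set* is a closed set $\mathcal C$ of pairs on which $\rho\ge r$. It is a *relaxation* if $\mathcal C\supseteq\mathcal K$. It is *$N$-composable* if, whenever $(x,o_i)\in\mathcal C$ for $i=1,\dots,N$, some trajectory from $x$ satisfies $(x(t),o_i(t))\in\mathcal C$ for all $i$ and all $t\ge0$.

The trajectory may depend on all the obstacles and may be discontinuous in the initial state. So any controller that keeps the intersection of the $N$ constraints forward invariant requires $N$-composability. Coasting shows that $\mathcal K$ is $N$-composable for every $N$.

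### B. The Shifted Cone

For a shifted cone, the obstruction is a gap slightly too narrow for the robot.

**Proposition III.1.** *Let the allowance $c(d,v)$ be continuous, and positive for $d,v>0$. There are a robot state and two static obstacles, both with $h>0$, from which every trajectory collides. The distance between their centers can be taken arbitrarily close to $2r$.*

*Proof:* See Appendix D.

This argument needs an allowance near contact. A relaxation could instead add only distant threats, or only threats from which the robot can stop, and the following results cover these too.

### C. Main Results

**Theorem III.2 (Three obstacles).** *If $V>0$, the only 3-composable relaxation is $\mathcal K$. More generally, let*

$$\varphi:=\arcsin\min(1/2,\,V/v_{\max}),\qquad \sigma:=\sin(\varphi/4),\qquad 0\le\mu\le\sigma^3r/6 .$$

*Every 3-composable safe set that contains $\mathcal K_{r+\mu}$ is contained in $\mathcal K_{r-2\mu/\sigma}$.*

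*Proof:* See Appendix A.

The second statement shows that the first does not depend on exact tangency. Its error is independent of the distance to the obstacle, and we have not optimized its constants. The proof uses only that $|\mathbf v|\le v_{\max}$ and that $p$ and $\mathbf v$ are uniformly Lipschitz in time. It therefore also applies to speed-limited unicycles and planar double integrators with bounded inputs.

**Theorem III.3 (Two obstacles).** *Let $\ell<r$ and $V>0$.*

1. *If $V\ge v_{\max}$, the only 2-composable relaxation is $\mathcal K$.*
2. *If $V<v_{\max}$, every threat in a 2-composable relaxation satisfies $|\mathbf v_o|=V\le v$.*
3. *If $V<v_{\max}$, there is a 2-composable relaxation other than $\mathcal K$.*

*Proof:* See Appendix C.

Under these hypotheses, two obstacles defeat every relaxation that contains a nonempty open set of threats. Part 3 shows that the number three in Theorem III.2 cannot be lowered in general.

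The assumption $V>0$ is also needed. Let $\mathcal B$ be the set of pairs with $\mathbf v_o=0$ for which the segment from $p$ to $p+\frac{v^2}{2a_{\max}}e$ stays at distance at least $r$ from $p_o$.

**Theorem III.4 (Static obstacles).** *If $V=0$, then $\mathcal B$ is a relaxation that is $N$-composable for every $N$, and it contains every 2-composable relaxation.*

*Proof:* See Appendix D.

For any $V$, the set $\mathcal K\cup\mathcal B$ is 1-composable, so one obstacle never forces the cone. Table I collects the results.

**Table I.** Least $N$ for which $\mathcal K$ is the only $N$-composable relaxation, when $\ell<r$.

| Obstacle speed bound | $V=0$ | $0<V<v_{\max}$ | $V\ge v_{\max}$ |
|---|---|---|---|
| Least $N$ | none | 3 | 2 |

### D. Sets That Do Not Contain the Cone

Some barriers, including DPCBF, need not accept all of $\mathcal K$. Call a safe set *symmetric* if it is preserved by every reflection of the plane, applied to the robot and the obstacle together.

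**Proposition III.5.** *Let $\mathcal C$ be a symmetric 2-composable safe set. From every pair of $\mathcal C$, some trajectory with $\beta\equiv0$ stays in $\mathcal C$. In particular, $\mathcal C$ rejects an obstacle that comes head-on along the robot's axis, at every distance.*

*Proof:* See Appendix D.

So for $V>0$, a symmetric barrier that accepts all sufficiently distant obstacles is never 2-composable.

## IV. Evaluation

We evaluate Proposition III.1 in closed form with parameters from [5]: $a_{\max}=5$ m/s², $\beta_{\max}=0.28$, $\ell=0.2$ m, enforced radius $r=1.05$ m, and $c=\kappa dv^2$ with $\kappa=0.18$. Physical contact occurs at $\rho=1$ m.

Place two static obstacles at $p+se\pm be^\perp$ with $b=0.95$ m. Their bodies are disjoint, and the gap between them is 0.1 m narrower than the robot. By (1), a moving robot is accepted exactly when

$$v\ \ge\ \frac{rs-bd}{r\kappa\,d\,\rho}.$$

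This is a lower bound on the speed. It equals 0.30, 0.86 and 2.94 m/s at $s=2$, $1$ and $0.6$ m. Along this approach, the safe set therefore asks for more speed as the gap gets closer.

The state with $s=0.6$ m and $v=3$ m/s is accepted. From it, the rear axle must travel at least 0.9 m before stopping. Over the first 0.4 m the heading changes by at most 0.56 rad, so $p$ advances between 0.34 and 0.4 m and moves sideways by less than 0.22 m. It is then within $\sqrt{0.26^2+0.95^2}<0.99$ m of one center. Physical contact is unavoidable.

This agrees with the single-obstacle guarantee of [5], and it says nothing about success rates on random instances.

## V. Conclusion

Among moving constant-velocity disks, no per-obstacle safe set that strictly contains the cone's stays invariant for three obstacles. A filter that accepts more than the cone and keeps a guarantee must therefore leave this setting. It can couple the obstacles, for example by storing one backup trajectory checked against all of them [11], or it can restrict their configurations. Our general proofs use obstacles that may overlap one another, and we leave open which relaxations survive a prescribed minimum spacing.

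## Appendix A: Proof of Theorem III.2

Composability can be applied afresh at every state. We may therefore add obstacles that $\mathcal C$ is known to accept, follow the resulting trajectory for a while, and then discard any of them. We use this to keep the robot's predicted position at one fixed time inside some obstacle.

**Lemma A.1.** *For all unit vectors $m_1$ and $e$, there are unit vectors $m_2,m_3$ with $|m_2\cdot e|,|m_3\cdot e|\le\sin\varphi$ such that every $y\in\mathbb R^2$ satisfies $y\cdot m_i\ge\sigma|y|$ for some $i\in\{1,2,3\}$.*

*Proof.* Consider the lines through the origin at angles $-\varphi$, $0$ and $\varphi$ from $e^\perp$. At least two of them make an angle of at least $\varphi/2$ with the line of $m_1$. These two and the line of $m_1$ cut the plane into six sectors, each of angle at least $\varphi/2$. Take every second boundary ray, starting with $m_1$. Consecutive chosen rays are at most $\pi-\varphi/2$ apart, so every direction is within $\pi/2-\varphi/4$ of one of them. ∎

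*Proof of the theorem.* Put $\epsilon=2\mu/\sigma$. Suppose that some pair of $\mathcal C$ has $|D_T|<r-\epsilon$ for some $T\ge0$. Fix this $T$, and along any trajectory put

$$P(t):=p(t)+(T-t)\mathbf v(t).$$

Then $P$ is Lipschitz on $[0,T]$ with a constant independent of the input, and $P(T)=p(T)$.

We proceed in rounds. A round starts at a time $t_0\le T$ with a pair of $\mathcal C$ whose obstacle has center $z_1$ at time $T$, where $|z_1-P_0|<r-\epsilon$ and $P_0:=P(t_0)$. The assumed pair starts the first round.

*Step 1: two added obstacles.* Write $z_1=P_0+\lambda rm_1$ with $0\le\lambda<1$ and $|m_1|=1$. Apply Lemma A.1 with the current heading. For $i=2,3$, add an obstacle with velocity $(m_i\cdot\mathbf v(t_0))m_i$ whose center at time $T$ is $z_i=P_0+(r+\mu)m_i$. Its speed is at most $v_{\max}\sin\varphi\le V$. Under coasting, its offset from the robot has constant component $r+\mu$ along $m_i$. So both new pairs lie in $\mathcal K_{r+\mu}\subseteq\mathcal C$.

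*Step 2: covering.* Let $|y|\le\sigma r$, and choose $i$ with $y\cdot m_i\ge\sigma|y|$. Then $|y-rm_i|^2\le r^2-\sigma r|y|$, so $|y-rm_i|\le r-\sigma|y|/2$. The same bound holds for $|y|$, and hence, when $i=1$, for $|y-\lambda rm_1|$ by convexity. Therefore

$$\min_i|P_0+y-z_i|\le r+\mu-\sigma|y|/2. \tag{2}$$

If $|y|>\epsilon$, this is less than $r$. If $|y|\le\epsilon$, then $|P_0+y-z_1|<r$. So the three open disks of radius $r$ about the $z_i$ cover the closed disk of radius $\sigma r$ about $P_0$. On its boundary, (2) is less than $r-\epsilon$, because

$$\mu+\epsilon\le\sigma^2r(2+\sigma)/6<\sigma^2r/2 .$$

*Step 3: iteration.* Follow a trajectory that keeps all three pairs in $\mathcal C$, until $|P(t)-P_0|=\sigma r$ or $t=T$. If $t=T$, then $p(T)$ lies in one of the open disks, which is impossible in $\mathcal C$. Otherwise, by Step 2, one of the three pairs starts a new round. The length of a round is bounded below because $P$ is Lipschitz, so time $T$ is reached after finitely many rounds. This is a contradiction. The first statement is the case $\mu=0$. ∎

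## Appendix B: Blocked Directions

Fix a safe set $\mathcal C$, and write $\delta v(t)=v(t)-v(0)$ and $\delta\theta(t)=\theta(t)-\theta(0)$. Call $\xi\in\mathbb R^2$ *blocked* at a pair of $\mathcal C$ if, for every $\gamma>0$, there are a trajectory keeping the pair in $\mathcal C$ and a time $t\in(0,\gamma]$ with

$$\xi_1\,\delta v(t)+\xi_2\,\delta\theta(t)\le\gamma t .$$

Since $|\delta v|,|\delta\theta|\le Lt$, the blocked vectors form a closed set, which is invariant under positive scaling. The next two lemmas adapt standard arguments of viability theory [12].

**Lemma B.1.** *Let $\Psi(t,x)$ be smooth and constant along coasting motions. Let $(x_0,o)\in\mathcal C$ and $T,\epsilon>0$. Let $Z$ be the set of $(t,x)$ with $0\le t\le T$ and*

$$|x-x_0|\le Lt,\qquad (x,o(t))\in\mathcal C,\qquad \Psi(t,x)\le\Psi(0,x_0)+\epsilon t/T .$$

*If $(\partial_v\Psi,\partial_\theta\Psi)$ is blocked at $(x,o(t))$ for every $(t,x)\in Z$, then $Z$ contains a point with $t=T$.*

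*Proof.* The set $Z$ is compact and nonempty, so it has a point with largest $t$. Suppose $t<T$ there. Since $\partial_t\Psi+\partial_q\Psi\cdot\mathbf v=0$, along any trajectory from this point $\Psi$ changes in time $s$ by

$$\partial_v\Psi\,\delta v(s)+\partial_\theta\Psi\,\delta\theta(s)+O(s^2).$$

By the blocking hypothesis, this is at most $\epsilon s/T$ for some trajectory in $\mathcal C$ and some $s\in(0,T-t]$. That gives a later point of $Z$, a contradiction. ∎

**Lemma B.2.** *If $(0,1)$ and $(0,-1)$ are blocked at every pair of $\mathcal C$, then from every pair some trajectory with $\beta\equiv0$ stays in $\mathcal C$.*

*Proof.* We use the proximal criterion [12, Ch. 4, Sec. 2]. Let $F$ be upper semicontinuous, with nonempty compact convex values and linear growth. A closed set $\mathcal C$ contains a solution of $\dot X\in F(X)$ from each of its points if $\min_{w\in F(X)}\zeta\cdot w\le0$ for every $X\in\mathcal C$ and every proximal normal $\zeta$ at $X$. Here a proximal normal satisfies $\zeta\cdot(Y-X)\le M|Y-X|^2$ for some $M$ and all $Y\in\mathcal C$.

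Let $X$ be the state of the pair, $f$ its coasting vector field, and $\zeta$ a proximal normal at $X$. Since $(0,-\zeta_\theta)$ is blocked, there are trajectories in $\mathcal C$ and times $t_k\downarrow0$ with $\zeta_\theta\,\delta\theta(t_k)\ge-o(t_k)$. The proximal inequality gives

$$t_k\,\zeta\cdot f(X)+\zeta_v\,\delta v(t_k)+\zeta_\theta\,\delta\theta(t_k)\le O(t_k^2).$$

Dividing by $t_k$ and letting $k\to\infty$ gives $\zeta\cdot f(X)-a_{\max}|\zeta_v|\le0$. This is the criterion for the system with $\beta=0$. ∎

## Appendix C: Proof of Theorem III.3

In Sections A and B below, $\mathcal C$ is a 2-composable relaxation. Let $I=[0,V)$ if $V<v_{\max}$, and $I=[0,v_{\max}]$ otherwise. The set $I$ is relatively open in $[0,v_{\max}]$.

### A. No Threats at Speeds in $I$

If $v\in I$ and $|n|=1$, there is an obstacle with center $p-rn$ and velocity $\mathbf v$. We call it the *companion* with normal $n$. It has $D_T=rn$ for all $T$, so the pair lies in $\mathcal K$. We first use a companion behind the robot to block braking.

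**Lemma C.1.** *At every pair of $\mathcal C$ with $v\in I$, every $\xi$ with $\xi_1\le0$ is blocked.*

*Proof.* By closedness and scaling, it suffices to treat $\xi=(-1,-\lambda)$ with $\lambda\ne0$. We take $\lambda>0$. For $\lambda<0$, reflect the construction.

Choose coordinates with $\theta(0)=0$, and let $v_0=v(0)$. Suppose that $\xi$ is not blocked. Then there is $\gamma>0$ such that every trajectory keeping the pair in $\mathcal C$ satisfies

$$\delta v(t)<-\lambda\theta(t)-\gamma t\qquad(0<t\le\gamma). \tag{3}$$

Add the companion with normal $n=(\cos\phi,\sin\phi)$, where $\phi>0$ is small enough that $r\cos\phi\ge\ell$. Follow a trajectory that keeps both pairs in $\mathcal C$. With $\Theta(t)=\int_0^t\theta$, the robot's position relative to the companion is

$$rn+\ell\bigl(e(t)-e(0)\bigr)+y(t),\qquad y(t)=\Bigl(\int_0^t\delta v,\ v_0\Theta\Bigr)+O(t^3).$$

This vector has length at least $r$. Squaring it gives

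$$0\le r\,n\cdot y+r\ell\sin\phi\sin\theta-\ell(r\cos\phi-\ell)(1-\cos\theta)+O(t^3).$$

The third term is nonpositive. With $\eta=\tan\phi$, we obtain

$$\int_0^t\delta v+\eta(\ell\theta+v_0\Theta)\ge-Ct^3 \qquad (0\le t\le 1),$$

where $C>0$ is independent of $\phi$ and of the trajectory. Put $t_1=\min(1,\gamma,\gamma/(4C))$. Integrating (3) and substituting gives

$$\eta\ell\,\dot\Theta\ge(\lambda-\eta v_0)\Theta+\gamma t^2/4\qquad\text{on }[0,t_1].$$

Since $\Theta(0)=0$, an integrating factor shows that $\Theta\ge0$. If $\eta v_0\le\lambda$, it follows that $\eta\ell\,\theta(t_1)\ge\gamma t_1^2/4$. But $|\theta(t_1)|\le Lt_1$, so this fails for small $\eta$. ∎

**Lemma C.2.** *Every $v_*\in I$ has a neighborhood $J$ and a time $\tau_0>0$ with the following property. If a pair of $\mathcal C$ has $v\in J$ and $e\cdot D_T\le-r/2$ for some $T\in(0,\tau_0]$, then $|D_T|\ge r$.*

*Proof.* Suppose $|D_T|<r$. Put $D(t,x)=D_{T-t}(x,o(t))$ and $\Psi=|D|^2$, and take $0<\epsilon<r^2-|D_T|^2$. The function $\Psi$ is constant along coasting motions.

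On the set $Z$ of Lemma B.1, the quantities $v$, $e$ and $D$ differ from their initial values by $O(\tau_0)$. So for small $J$ and $\tau_0$, every point of $Z$ has $v\in I$ and $\partial_v\Psi=2(T-t)\,e\cdot D\le0$. Lemmas C.1 and B.1 give a point of $Z$ with $t=T$. There $\rho^2=\Psi<r^2$, which is impossible. ∎

**Lemma C.3.** *At every pair of $\mathcal C$ with $v\in I$, every $\xi$ is blocked.*

*Proof.* By Lemma C.1 we may assume $\xi_1>0$. Apply Lemma C.2 with $v_*=v$. For $0<\tau\le\tau_0$, let $n$ be the unit vector along

$$-\frac{\xi_1}{\tau}\,e-\frac{\xi_2}{\ell+\tau v}\,e^\perp .$$

Fix $\tau$ so small that $n\cdot e<-1/2$. Add the companion with normal $n$, and follow a trajectory that keeps both pairs in $\mathcal C$. At time $t$, the companion's pair has

$$D_\tau=rn+\tau\,\delta v(t)\,e+(\ell+\tau v)\,\delta\theta(t)\,e^\perp+O(t^2),$$

where $e$ and $v$ are the initial values. For small $t$, Lemma C.2 gives $|D_\tau|\ge r$. Squaring and using the choice of $n$ gives $\xi_1\delta v+\xi_2\delta\theta\le O(t^2)$. ∎

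Now suppose that $(x_0,o)\in\mathcal C$ has speed $v_0\in I$ and $|D_T(x_0,o)|<r$. Necessarily $T>0$. Put

$$\Psi(t,x)=|D_{T-t}(x,o(t))-D_T(x_0,o)|^2+(v-v_0)^2 .$$

For small $\epsilon$, every point of $Z$ has $v\in I$ and $|D_{T-t}|<r$. Lemmas C.3 and B.1 give a point of $Z$ with $t=T$, and hence with $\rho<r$, a contradiction. So **no threat in $\mathcal C$ has $v\in I$**. This proves part 1.

### B. No Threats from Obstacles Slower Than $V$

Let $V<v_{\max}$. By Section A, every threat in $\mathcal C$ has $v\ge V$. Suppose that one has $|\mathbf v_o|<V$. We use only obstacles with this velocity, and work in the frame that translates with them. In this frame they are at rest and $\dot q=\Delta v$.

Put $\chi=|\mathbf v_o|/V<1$, $g=V-|\mathbf v_o|>0$ and $u=\Delta v/|\Delta v|$. Whenever $v\ge V$,

$$e\cdot\Delta v\ge g,\qquad |e\cdot u^\perp|=|\mathbf v_o\cdot u^\perp|/v\le\chi. \tag{4}$$

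The *ray* of the robot is $\{p+su:s\ge0\}$. By (4), distance from $q$ increases strictly along the ray, starting at $\ell$.

Let $S(R)$ be the statement that there are a pair in $\mathcal C$, with this obstacle velocity and $v\ge V$, and a point $z$ on its ray, such that

$$|z-p_o|<r,\qquad |z-q|\le R,\qquad |p_o-q|^2\le R^2+r^2+2r\ell\chi. \tag{5}$$

The assumed threat gives $S(R_0)$ for some $R_0$, and $S(R)$ requires $R\ge\ell$. We will find $\tau>0$ such that, for all $R\le R_0$, $S(R)$ implies $S(R')$ with $R'^2=R^2-\ell g\tau$. Iteration then gives a contradiction. All constants below depend only on $R_0$, $\mathbf v_o$ and the model parameters.

*Step 1: choice of $z$.* Among the points of the ray within distance $R$ of $q$, let $z$ be the one closest to $p_o$. It still satisfies (5), and $z\ne p$ because $\rho\ge r$. Put $k=p_o-z$ and $\nu=(z-q)/|z-q|$. Then $k\cdot u\ge0$, with equality unless $|z-q|=R$. By (4), $\nu\cdot u>0$ and $|\nu\cdot u^\perp|\le\chi$.

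It follows that $k\cdot\nu\ge-r\chi$, and that $k\cdot\nu\le r\chi$ if $k\cdot u=0$. If $|z-q|=R$, the last inequality of (5) reads $2R\,k\cdot\nu+|k|^2\le r^2+2r\ell\chi$. So in all cases

$$|k\cdot\nu|\le r\chi+\frac{r^2-|k|^2}{2\ell}.$$

Since $\chi<1$, there is therefore a constant $\eta\in(0,r\sqrt{1-\chi^2}]$ such that

$$|k|\le r-\eta\quad\text{or}\quad|k\cdot\nu^\perp|\ge\eta. \tag{6}$$

*Step 2: closing the gap.* Add an obstacle at $p_o'=z+k'$, where $k'=\pm ru^\perp$ and the sign is chosen so that $(k\cdot\nu^\perp)(k'\cdot\nu^\perp)\le0$. Its disk is tangent to the ray, so the new pair lies in $\mathcal K$. Also $|k'\cdot\nu^\perp|=r\,\nu\cdot u\ge\eta$. By (4), $p_o'$ satisfies the last inequality of (5).

We claim that the two open disks of radius $r$ cover every point $z+y$ with

$$|y|<\eta,\qquad |y\cdot\nu|\le\frac{\eta}{4r}|y|. \tag{7}$$

If $y=0$ or $|k|\le r-\eta$, the first disk does. Otherwise, by (6) and the choice of sign, some $k''\in\{k,k'\}$ satisfies

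$$(k''\cdot\nu^\perp)(y\cdot\nu^\perp)\ge\eta|y\cdot\nu^\perp|\ge\tfrac34\eta|y| .$$

Then $k''\cdot y\ge\eta|y|/2$, and $|y-k''|^2\le|y|^2-\eta|y|+r^2<r^2$.

*Step 3: the ray cannot escape.* Follow a trajectory that keeps both pairs in $\mathcal C$. Keep $z$ and $\nu$ fixed, and put $\varrho(t)=|z-q(t)|$, so that $\varrho(0)>\ell$. For a small constant $\tau$, we have $e\cdot\Delta v\ge g/2$ on $[0,\tau]$. Hence $u$ is uniformly Lipschitz there, and $e\cdot u$ is bounded away from zero.

As long as $\varrho(t)\ge\ell$, the current ray has exactly one point at distance $\varrho(t)$ from $q(t)$, namely

$$z(t)=p+\Bigl(\sqrt{\varrho^2-\ell^2+\ell^2(e\cdot u)^2}-\ell\,e\cdot u\Bigr)u .$$

The radicand is bounded away from zero and $z(0)=z$, so $y:=z(t)-z=O(t)$. From $|z+y-q(t)|=|z-q(t)|$ we get $y\cdot(z-q(t))=-|y|^2/2$, and hence $|y\cdot\nu|\le O(t)|y|$. After decreasing $\tau$, (7) holds, so $z(t)$ lies in one of the open disks.

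If $\varrho$ reached $\ell$, we would have $z(t)=p(t)$ and a collision. So $\varrho>\ell$ on $[0,\tau]$. At time $\tau$, one of the two pairs is a threat in $\mathcal C$, and therefore $v(\tau)\ge V$.

*Step 4: progress.* Each $w\in\{z,p_o,p_o'\}$ initially satisfies $(w-p)\cdot u\ge0$, and so $(w-q)\cdot\Delta v\ge\ell g$ by (4). After decreasing $\tau$ once more, $(w-q)\cdot\Delta v\ge\ell g/2$ on $[0,\tau]$. Each $|w-q|^2$ therefore drops by at least $\ell g\tau$. The point $z(\tau)$ and an obstacle containing it give $S(R')$. This proves part 2.

### C. An Exception at the Top Speed

Let $0<V<v_{\max}$, and put

$$k_0=\beta_{\max}/\ell,\qquad 2\omega=\min\bigl(a_{\max}/\sqrt{v_{\max}},\ k_0V^{3/2}\bigr),\qquad t_*(v)=\sqrt{v-V}/\omega .$$

Define

$$\mathcal E:=\{(x,o):\ v\ge V,\ \ |\mathbf v_o|=V,\ \ \Delta p\cdot\mathbf v_o/V\ge r+Lt_*(v)\}.$$

The set $\mathcal K\cup\mathcal E$ is a relaxation. It contains threats, for example a robot with $v>V$ directly behind a distant obstacle that moves in the same direction at speed $V$. We show that it is 2-composable.

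If both pairs lie in $\mathcal K$, the robot coasts. Otherwise it applies $a=-2\omega\sqrt{v-V}$ until $v=V$. This input satisfies

$$|a|\le\min\bigl(a_{\max},\ k_0v\sqrt{v^2-V^2}\bigr), \tag{8}$$

and it gives $\frac{d}{dt}t_*=-1$. Since $|\dot p|\le L$, a pair in $\mathcal E$ stays in $\mathcal E$ under any steering. When $v=V$, such a pair has $D_T\cdot\mathbf v_o/V\le-r$ for all $T\ge0$, so it lies in $\mathcal K$.

It remains to use the steering to keep one pair $(x,o')\in\mathcal K$ in $\mathcal K$. Let $n$ be the direction of the shortest vector in $\{D_T(x,o'):T\ge0\}$. Then

$$n\cdot(p-p_o')\ge r,\qquad n\cdot\mathbf v\ge n\cdot\mathbf v_o', \tag{9}$$

and conversely (9) implies membership in $\mathcal K$. Keep $n$ fixed, and let $\phi\in[0,\pi]$ be the angle between $e$ and $n$. Steer at full rate toward $n$ while $\phi>0$, and use $\beta=0$ afterwards.

Whenever $n\cdot\mathbf v<V$, we have $\phi>0$ and

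$$\tfrac{d}{dt}(n\cdot\mathbf v)=a\cos\phi+k_0v^2\sin\phi\ge0 .$$

For $\cos\phi\le0$, both terms are nonnegative. For $\cos\phi>0$, use $v\sin\phi\ge\sqrt{v^2-V^2}$ and (8). Thus $n\cdot\mathbf v\ge\min(n\cdot\mathbf v(0),V)\ge n\cdot\mathbf v_o'$ throughout. The steering also gives $v\beta\,e^\perp\cdot n\ge0$, so $n\cdot\dot p\ge n\cdot\mathbf v_o'$. Hence (9) persists. Once $v=V$, both pairs lie in $\mathcal K$ and the robot coasts. This proves part 3. ∎

## Appendix D: Static Obstacles and Symmetric Sets

**Lemma D.1.** *For every $v_0>0$ there is $s_0>0$ with the following property. Let $v\ge v_0$, and place static obstacles at $p+se+b_1e^\perp$ and $p+se-b_2e^\perp$, where $0<s\le s_0$, $b_1,b_2\ge r/2$ and $b_1+b_2<2r$. Then every trajectory collides.*

*Proof.* There is $t_0>0$, independent of the input, such that $\dot p\cdot e(0)\ge v_0/2$ and $|p(t)-p(0)|<r/2$ on $[0,t_0]$. With $s_0=v_0t_0/2$, the robot meets the segment joining the two centers. Every point of that segment is at distance less than $r$ from one of them. ∎

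*Proof of Proposition III.1.* Take $v=v_0>0$, $s=s_0$ and $b_1=b_2=b$. At $b=r$, both pairs have $d=s$ and $h=r\,c(s,v)>0$. By continuity, $h>0$ for all $b$ slightly less than $r$, and Lemma D.1 applies. ∎

*Proof of Theorem III.4.* The set $\mathcal B$ is a safe set containing $\mathcal K$. Full straight braking, followed by rest, only shortens the segment in its definition. So $\mathcal B$ is $N$-composable for every $N$.

Let $\mathcal C$ be a 2-composable relaxation, and write $\Delta p=se+be^\perp$. No pair of $\mathcal C$ has

$$v\ge v_0,\qquad 0<s\le s_0,\qquad r/2\le|b|<r. \tag{10}$$

Otherwise we could add the obstacle at $p+se-r\operatorname{sgn}(b)e^\perp$, whose pair lies in $\mathcal K$, and contradict Lemma D.1.

Now take a pair of $\mathcal C$ with $v>0$, and let $v_0=v/2$. Add an obstacle with $(s,b)=(s_0/2,\pm r)$, and follow a trajectory that keeps both pairs in $\mathcal C$. The added obstacle has $\dot b=-(s+\ell)\dot\theta$, so

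$$b(t)=\pm r-(s_0/2+\ell)\,\delta\theta(t)+O(t^2).$$

Since (10) is excluded, $|b(t)|\ge r$ for small $t$, and so $\pm\delta\theta\le O(t^2)$. Thus $(0,1)$ and $(0,-1)$ are blocked. They are also blocked when $v=0$, since then $\delta\theta=O(t^2)$.

By Lemma B.2, every pair of $\mathcal C$ has a collision-free trajectory with $\beta\equiv0$. Such a trajectory moves straight ahead by at least $v^2/(2a_{\max})$, so the pair lies in $\mathcal B$. ∎

*Proof of Proposition III.5.* Let $(x,o)\in\mathcal C$, and let $\bar o$ be the reflection of $o$ in the robot's axis. Then $(x,\bar o)\in\mathcal C$, so some trajectory keeps both pairs in $\mathcal C$. By symmetry, its reflection also keeps $(x,o)$ in $\mathcal C$. The two trajectories have opposite values of $\delta\theta$ at every time. Hence $(0,1)$ and $(0,-1)$ are blocked, and Lemma B.2 gives the first claim. With $\beta\equiv0$ and $v\ge0$, the robot cannot avoid an obstacle that comes head-on along its axis, which gives the second. ∎
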